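\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{printed}{Printed statement}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}

\title{Noise Reduction by Self-Attention: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-attention replaces each input by a weighted average of similar inputs, so it is expected to reduce noise. The main theorem accompanying the CDTrans model of Xu et al.\ states that, on Gaussian clusters with noise level $\sigma$, one softmax step brings every input within $\sigma/2$ of its center. The difficulty is that the weights depend on the noise they average. We avoid it by using the near orthogonality of the noise vectors, which controls all of their convex combinations at once. The bound then follows in a few lines from the size of the largest weight. The theorem as printed is false, for two independent reasons, so what we prove is a corrected version. It keeps the original conclusion and dimension requirement, has a smaller failure probability, and makes two changes to the hypotheses, each of which is shown to be needed. We also prove the companion theorem on nearest neighbors with its original constants.
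\end{abstract}

\section{Introduction}

\citet{xu} explain the robustness of Transformers under domain shift by two denoising theorems, given in their supplementary material. The first treats nearest-neighbor averaging. The second, which is the main one, treats softmax attention. The argument for it splits the softmax numerator into three vector sums and bounds them separately, one by a concentration inequality for sums of random vectors. It then estimates the partition function and passes all the errors through the quotient.

This paper works with the normalized weights directly. If the noise vectors $h_j$ are nearly orthogonal and have norm about $\sigma$, then $|\sum_j w_jh_j|^2$ is close to $\sigma^2\sum_jw_j^2$ for \emph{every} probability vector $w$, however it depends on the noise. It therefore suffices to know each weight up to a constant factor.

The same computation shows that the printed theorem cannot be proved as it stands. An input is correlated with its own noise, so at inverse temperature $\lambda$ it gives itself about $e^{\lambda\sigma^2}$ times the weight that it gives another member of its cluster. If the cluster is not large enough to outweigh this, most of the noise survives. The paper contains three results.
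\begin{itemize}
\item We give a short proof of the corrected softmax theorem (Theorem~\ref{thm:soft}). Its only probabilistic tools are a scalar Chernoff bound and a union bound.
\item We give two counterexamples to the printed statement. They show that the added condition on cluster size is sharp up to a factor of $14$, and that the corrected separation exponent is optimal.
\item We prove the nearest-neighbor theorem (Theorem~\ref{thm:knn}) with $36$ neighbors in place of logarithmically many. This part is independent of the others.
\end{itemize}

\section{Related Work}

\subsection{Attention as a Denoiser}
The model and both target statements are due to \citet{xu}. Related guarantees are given by \citet{kvt} for $k$-NN attention and by \citet{chang} for the recovery of cluster centers. Later work studies in-context denoising \citep{smart}, noisy subspaces \citep{aot}, trained diffusion denoisers \citep{li}, and the infinite-prompt limit on Gaussian mixtures \citep{gabet}. We know of no earlier correction or second proof of the finite-sample statement considered here.

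\subsection{Noisy Kernels and Their Diagonal}
Our ingredients are known. The effect of high-dimensional noise on kernel matrices was studied by \citet{ek}. \citet{ekw} control normalized kernel weights entry by entry and gain robustness by removing the diagonal; the proof of Theorem~\ref{thm:soft}(b) borrows this idea. For tokens forming a regular or nearly regular simplex, \citet{chen} show that attention degenerates to the identity once the inverse temperature passes a threshold logarithmic in the number of tokens. Our first counterexample is the same effect inside a Gaussian cluster. Bounding a quadratic form through the largest off-diagonal entry of a Gram matrix is the standard coherence argument of sparse approximation.

\section{Problem Definition}

The centers $u_1,\dots,u_C\in\R^d$ are unit vectors at pairwise distance at least $r_\ell>0$. The inputs are
\[
x_i=u_{k_i}+h_i,\qquad i\in[m],
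\]
where the labels $k_i\in[C]$ are fixed and the $h_i\sim\N(0,\sigma^2I/d)$ are independent, with $\sigma>0$. Every cluster is nonempty, and $n_i$ denotes the size of the cluster containing $i$. For $\lambda\ge0$, softmax attention returns
\[
x_i'=\frac{\sum_{j=1}^m e^{\lambda\langle x_i,x_j\rangle}x_j}{\sum_{j=1}^m e^{\lambda\langle x_i,x_j\rangle}}.
\]
Throughout, $\delta\in(0,1)$, and for $\sigma\le1$ we put
\[
\varepsilon=\sqrt{\frac1d\log\frac{2m}{\delta\sigma}}.
\]
Theorem 2 of \citet{xu} reads as follows. It writes $m_i$ for our $n_i$, and it uses an undefined symbol $\gamma_\ell$, which we read as the separation $r_\ell$.

\begin{printed}
If $\sigma\le1$ and, for all $i$,
\[
20\lambda\varepsilon\le\frac14,\qquad
\frac{6m}{n_i}e^{-\lambda/2}\le\frac\sigma4,\qquad
|\sqrt2-r_\ell|\le\frac12,\qquad
\log\frac{m}{2\delta\sigma^2}\le d,
\]
then $\max_i|x_i'-u_{k_i}|\le\sigma/2$ with probability at least $1-4\delta$.
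\end{printed}

\section{Analysis}

Section~\ref{sec:knn} treats nearest neighbors. Section~\ref{sec:soft} contains the whole proof for softmax attention and can be read first. Section~\ref{sec:abl} gives the counterexamples.

\subsection{Analysis I: Nearest Neighbors}\label{sec:knn}

Let $\bar x_i$ be the mean of the $K$ inputs nearest to $x_i$, with or without $x_i$ itself. As in \citet{xu}, $K$ is smaller than every cluster size. The condition $r_\ell>2\sigma$ is implicit in their statement and is used in their proof. Their further condition $K\ge9\log(m/\delta)$ is not needed.

\begin{thm}\label{thm:knn}
Suppose that $r_\ell>2\sigma$, $36\le K<\min_in_i$ and
\[
d\ge\max\left(8,\frac{2\sigma^2}{(r_\ell-2\sigma)^2}\right)\log\frac m\delta .
\]
With probability at least $1-3\delta$, every $i\in[m]$ satisfies $|\bar x_i-u_{k_i}|<|x_i-u_{k_i}|$.
\end{thm}

\begin{proof}
The norms of the centers play no role, so rescale to $\sigma=1$. Put $L=\log(m/\delta)$ and $\tau=\sqrt{2L/d}$. Then $\tau\le1/2$ and $r_\ell\ge2+\tau$.

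Let $l\ne i$ be in the cluster of $i$, let $j$ be outside it, and put $v=u_{k_i}-u_{k_j}$. Then
\[
Q:=|x_i-x_j|^2-|x_i-x_l|^2=\langle v+h_l-h_j,\ v+2h_i-h_j-h_l\rangle .
\]
The two factors are jointly Gaussian and uncorrelated, hence independent, with covariances $2I/d$ and $6I/d$. Call the first one $Y$. Integrating out the second factor and then $Y$ gives
\[
\Pr(Q\le0)\le\E e^{-dQ/8}=\E e^{-d\langle Y,v\rangle/8+3d|Y|^2/64}
=\left(\tfrac{16}{13}\right)^{d/2}e^{-d|v|^2/13}\le e^{-3d\tau^2/2}=e^{-3L}.
\]
The last inequality holds because the concave function $(2+\tau)^2/13-3\tau^2/2$ equals $4/13$ at $0$ and $11/104$ at $1/2$, and both values exceed $0.104>\frac12\log\frac{16}{13}$. There are at most $m^3$ triples. So, except with probability $\delta^3$, the $K$ neighbors of every input lie in its own cluster.

A standard Gaussian vector $G\in\R^d$ satisfies $\Pr(|G|>\sqrt d+s)\le e^{-s^2/2}$ for $s\ge 0$ \citep[Theorem 5.6]{blm}. The mean of $K$ fixed noise vectors is distributed as $G/\sqrt{Kd}$. Take $s=\sqrt{2KL}$ and a union bound over at most $m^K$ index sets. Except with probability $\delta^K$, every such mean has norm at most $K^{-1/2}+\tau\le2/3$.

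Finally, the Chernoff bound for $\chi^2_d$ gives $\Pr(|h_i|^2\le4/9)\le(\frac49e^{5/9})^{d/2}\le e^{-d/8}\le\delta/m$. Hence $|\bar x_i-u_{k_i}|\le2/3<|h_i|$ for all $i$, except with probability $\delta^3+\delta^K+\delta$.
\end{proof}

\subsection{Analysis II: Softmax Attention}\label{sec:soft}

One lemma collects all the probability that we need.

\begin{lemma}\label{lem:gram}
Suppose that $\sigma\le1$ and $\varepsilon\le1/4$. With probability at least $1-\delta^2$, for all $i,j\in[m]$ and $k\in[C]$,
\[
|\langle h_i,u_k\rangle|\le2\sigma\varepsilon,\qquad
\left|\langle h_i,h_j\rangle-\sigma^2\mathbf 1_{i=j}\right|\le4\sigma^2\varepsilon .
\]
\end{lemma}

\begin{proof}
Each of these at most $2m^2$ inequalities fails with probability at most $2e^{-2d\varepsilon^2}\le\delta^2/(2m^2)$. For the first kind, this is the tail bound for $\N(0,\sigma^2/d)$. For the second, $\langle h_i,h_j\rangle/\sigma^2-\mathbf 1_{i=j}$ is the mean of $d$ independent copies of $gg'$ or of $g^2-1$, where $g,g'$ are independent standard normals. Their moment generating functions, $(1-t^2)^{-1/2}$ and $e^{-t}(1-2t)^{-1/2}$, are at most $e^{2t^2}$ for $|t|\le1/4$. The Chernoff bound with $t=\pm\varepsilon$ gives $2e^{2d\varepsilon^2-4d\varepsilon^2}$.
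\end{proof}

Part (a) below is the corrected theorem. Part (b) is the qualitative conclusion that \citet{xu} announce as their goal, and part (c) is a converse to (a). When $r_\ell\ge1$, the conditions \eqref{eq:hyp} are exactly the first two printed conditions. The other two are not used.

\begin{thm}\label{thm:soft}
Let $r=\min(r_\ell,1)$. Suppose that $\sigma\le1$ and, for all $i$,
\begin{equation}\label{eq:hyp}
20\lambda\varepsilon\le\frac14,\qquad \frac{6m}{n_i}e^{-\lambda r^2/2}\le\frac\sigma4 .
\end{equation}
With probability at least $1-\delta^2$, the following hold for every $i\in[m]$.
\begin{itemize}
\item[(a)] If $n_i\ge7e^{\lambda\sigma^2}$, then $|x_i'-u_{k_i}|\le\sigma/2$.
\item[(b)] If $n_i\ge2$, then $|x_i'-u_{k_i}|<|x_i-u_{k_i}|$.
\item[(c)] If $n_i\le\frac12e^{\lambda\sigma^2}$, then $|x_i'-u_{k_i}|>\sigma/2$.
\end{itemize}
\end{thm}

\begin{proof}[Proof of (a)]
By \eqref{eq:hyp}, $\lambda\ge\lambda r^2\ge2\log24>6$, and so $\varepsilon<1/480$. We work on the event of Lemma~\ref{lem:gram}. Fix $i$ and write $u=u_{k_i}$, $n=n_i$, $a=e^{\lambda\sigma^2}$ and $t_j=|u_{k_j}-u|$. If $w_j$ are the normalized attention weights of $x_i$, then
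\[
x_i'-u=\sum_jw_j(u_{k_j}-u)+\sum_jw_jh_j .
\]

\emph{Weights.} Since $\langle u,u_{k_j}\rangle=1-t_j^2/2$, the score $\langle x_i,x_j\rangle$ is within $8\varepsilon$ of $1-t_j^2/2+\sigma^2\mathbf 1_{i=j}$. As $8\lambda\varepsilon\le1/10$, the unnormalized weight $e^{\lambda(\langle x_i,x_j\rangle-1)}$ is within a factor $e^{1/10}$ of $q_j$, where $q_i=a$ and $q_j=e^{-\lambda t_j^2/2}$ for $j\ne i$. The cluster of $i$ contributes at least $n$ to $\sum_jq_j$, and $e^{1/5}<5/4$. Hence $w_j\le5q_j/(4n)$.

\emph{Centers.} Each $t_j$ is either $0$ or at least $r$, and $te^{-\lambda t^2/2}$ decreases for $t\ge r$ because $\lambda r^2>1$. Thus $t_jq_j\le e^{-\lambda r^2/2}$, and \eqref{eq:hyp} gives
\begin{equation}\label{eq:bias}
\Bigl|\sum_jw_j(u_{k_j}-u)\Bigr|\le\sum_jw_jt_j\le\frac{5m}{4n}e^{-\lambda r^2/2}\le\frac{5\sigma}{96}<\frac{\sigma}{16}.
\end{equation}

\emph{Noise.} Expanding the square and applying Lemma~\ref{lem:gram} to each term gives
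\begin{equation}\label{eq:noise}
\biggl|\,\Bigl|\sum_jw_jh_j\Bigr|^2-\sigma^2\sum_jw_j^2\,\biggr|\le4\sigma^2\varepsilon\sum_{j,l}w_jw_l\le\frac{\sigma^2}{120}.
\end{equation}
Since $\sum_jw_j^2\le\max_jw_j\le5a/(4n)$, we obtain
\begin{equation}\label{eq:main}
|x_i'-u|\le\sigma\left(\frac1{16}+\sqrt{\frac{5a}{4n}+\frac1{120}}\right).
\end{equation}
For $n\ge7a$ the square root is less than $7/16$.
\end{proof}

The two additional parts come from the same estimates.

\begin{proof}[Proof of (b) and (c)]
For (b), divide the unnormalized weight of $x_i$ by $a$, and let $y$ be the resulting weighted average. The argument for \eqref{eq:main} applies to $y$ with $q_i=1$. For $n\ge2$ it gives
\[
|y-u|\le\sigma\left(\tfrac1{16}+\sqrt{\tfrac58+\tfrac1{120}}\right)<0.9\,\sigma<|x_i-u|,
\]
where the last step uses $|h_i|^2\ge\frac{119}{120}\sigma^2$. Now $x_i'=\theta x_i+(1-\theta)y$ with $\theta=w_i(1-1/a)\in[0,1)$, so the triangle inequality proves (b).

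For (c), \eqref{eq:hyp} gives $\sum_{j\ne i}q_j\le n+me^{-\lambda r^2/2}\le25n/24$. If $n\le a/2$, then
\[
\frac{1-w_i}{w_i}\le\frac54\cdot\frac{25n}{24a}<\frac23,
\]
so $w_i>3/5$. By \eqref{eq:bias} and \eqref{eq:noise}, $|x_i'-u|\ge\sigma\bigl(\sqrt{9/25-1/120}-1/16\bigr)>\sigma/2$.
\end{proof}

For example, take ten equal clusters with $r_\ell\ge1$, $\sigma=1/2$ and $\lambda=2\log480$, and let $d$ satisfy the first condition in \eqref{eq:hyp}. Part (a) applies once each cluster has $154$ inputs.

\subsection{Analysis III: Necessity of the Corrections}\label{sec:abl}

Theorem~\ref{thm:soft}(a) adds the condition $n_i\ge7e^{\lambda\sigma^2}$ and, when $r_\ell<1$, replaces the exponent $\lambda/2$ by $\lambda r_\ell^2/2$. We undo these changes one at a time. Both examples have two clusters of $n$ inputs each and $\delta=1/10$, so the printed statement promises success with probability at least $0.6$.

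\begin{prop}
Take orthonormal centers, $r_\ell=\sqrt2$, $n\ge1000$, $\sigma=1$ and $\lambda=\log(3n)$. For all large $d$ the printed hypotheses hold. Yet, with probability at least $0.99$, every $i$ satisfies $|x_i'-u_{k_i}|>\sigma/2$.
\end{prop}

\begin{proof}
We have $(6m/n)e^{-\lambda/2}=12/\sqrt{3n}<1/4$, and the two conditions involving $d$ hold when $d$ is large. Since $e^{\lambda\sigma^2}=3n$, Theorem~\ref{thm:soft}(c) applies.
\end{proof}

The corresponding gap in \citet{xu} is that their Lemma 2 asserts that $\langle h_i,h_j\rangle$ is small for all $i,j$, whereas it is about $\sigma^2$ for $j=i$.

\begin{prop}\label{prop:sep}
Take centers at distance $r_\ell<1$. Let $c>r_\ell^2/2$, $n\ge8$ and $\sigma=48e^{-c\lambda}$, so that $(6m/n)e^{-c\lambda}=\sigma/4$. For every sufficiently large fixed $\lambda$, we have $\sigma\le1$ and $n\ge7e^{\lambda\sigma^2}$. Yet $\Pr(|x_i'-u_{k_i}|>2\sigma)\to1$ for each $i$ as $d\to\infty$.
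\end{prop}

\begin{proof}
By symmetry let $k_i=1$, and put $v=(u_2-u_1)/r_\ell$. Fix $\lambda$ and let $d\to\infty$. In probability, $\langle h_j,u_k\rangle\to0$ and $\langle h_j,h_l\rangle\to\sigma^2\mathbf 1_{j=l}$. In the notation above, $w_j\to q_j/\sum_lq_l$, and therefore
\[
\frac{\langle x_i'-u_1,v\rangle}{\sigma}\ \longrightarrow\
\frac{r_\ell}{\sigma}\cdot\frac{ne^{-\lambda r_\ell^2/2}}{e^{\lambda\sigma^2}+n-1+ne^{-\lambda r_\ell^2/2}}
\qquad\text{in probability}.
\]
As $\lambda\to\infty$, we have $\sigma\to0$ and $e^{\lambda\sigma^2}\to1$. The right side is then asymptotic to $r_\ell e^{(c-r_\ell^2/2)\lambda}/48$, which eventually exceeds $2$.
\end{proof}

With $c=1/2$ and $\sqrt2-1/2\le r_\ell<1$, this example meets all the printed hypotheses for large $d$, as well as the added condition on cluster size. Here the gap is in Lemma 1 of \citet{xu}, which bounds the inner product of distinct centers by $|\sqrt2-r_\ell|$. Unit vectors at distance $r_\ell$ have inner product $1-r_\ell^2/2$, which is larger in this range.

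\section{Conclusion}

Noise reduction by softmax attention follows from an entrywise bound on the Gram matrix and the inequality $\sum_jw_j^2\le\max_jw_j$. The printed theorem of \citet{xu} is false, but little has to change. For $r_\ell\ge1$, its hypotheses imply that, with high probability, every input in a cluster of size at least two moves closer to its center. The bound $\sigma/2$ holds for clusters of size at least $7e^{\lambda\sigma^2}$ and fails for clusters of size at most $\frac12e^{\lambda\sigma^2}$. We have not determined the best constant between these two. For $r_\ell<1$, the same conclusions hold once the separation exponent is corrected.

\end{document}
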